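# On the Error Probability of Temporal-Difference Learning on M/G/1 Queues

Claude

*Autonomous unpublished manuscript*

**Abstract:** On a stable M/G/1 queue with light-tailed service times, temporal-difference learning with polynomial features and step sizes $\gamma/n$, with $\gamma$ large enough, is known to converge almost surely at the rate $O(n^{-1/2}(\log\log n)^{1/2})$. This paper determines how likely it is that the algorithm is still far from its limit at time $n$. Suppose that the queue starts empty, that the features grow like $x^s$ with $s>1/2$, and that the features and the initial parameter are non-degenerate. Then this probability is $n^{-(K+o(1))/\log\log n}$, so it decays more slowly than every power of $n$. The constant is $K=\eta\gamma\mu/(2s-1)$, where $\eta$ is the decay rate of the busy period and $\mu$ is the stability margin of the mean dynamics. The logarithmic tails of the settling time and of the overshoot are also obtained and, when the asymptotic variance is non-zero, the point at which the Gaussian tail ends. The threshold $s=1/2$ is sharp. The M/M/1 and M/D/1 queues serve as examples.

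## 1. INTRODUCTION

Temporal-difference learning estimates the discounted cost of a Markov chain from a single trajectory, by adjusting the weights of finitely many features after each transition. Queues are a basic test of the method. Their state-space is infinite and their costs typically grow polynomially, so polynomial features are the natural choice.

For the M/G/1 queue, the almost sure theory is reassuring. The algorithm converges (Tsitsiklis and Van Roy, 1997). With light-tailed service times and a sufficiently large gain, it does so at the rate of the law of the iterated logarithm (Tadić, 2002, Corollary 2). However, this bound takes effect only after a random time, and it says nothing about the size of that time. The finite-time theory, reviewed in Section 2, relies on boundedness or drift conditions which fail here. Moreover, a convergent recursion driven by a queue can have unbounded variance (Borkar et al., 2025). It is therefore natural to ask how long one has to wait for the almost sure rate.

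In this paper, that question is answered with exact constants on the logarithmic scale. The queue starts empty, the step sizes are asymptotic to $\gamma/n$ with $\gamma\mu>1/2$, and the features grow like $x^s$ with $s>1/2$. Under non-degeneracy conditions on the features and the initial parameter, it is shown that for every $\Delta>0$,
$$
-\log P(\|\theta_n-\theta_*\|>\Delta)\sim\frac{\eta\gamma\mu}{2s-1}\,\frac{\log n}{\log\log n}.
$$
Hence, confidence $1-\delta$ requires more observations than any power of $1/\delta$. The non-degeneracy conditions hold for every initial parameter if the features are linearly independent polynomials, not all constant, and the cost is a function of the queue length which is not eventually constant.

The mechanism is as follows. An initial busy period of $T$ services has probability about $\exp(-\eta T)$ and can multiply the parameter by about $T^{(2s-1)T}$. Afterwards, the algorithm forgets this only at the rate $n^{-\gamma\mu}$. The proofs show that no cheaper mechanism exists, and that the amplified error survives both the emptying of the queue and the subsequent averaging.

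## 2. MAIN RESULTS

Consider an M/G/1 queue with arrival rate $\nu>0$ and service time distribution $F$ on $(0,\infty)$. The number of customers left by the $n$-th departure satisfies
$$
X_0=0,\qquad X_{n+1}=(X_n-1)^++\xi_{n+1},\quad n\ge0. \tag{1}
$$
Here $\{\xi_n\}$ are i.i.d., and
$$
a_j=P(\xi_1=j)=\int \exp(-\nu t)\frac{(\nu t)^j}{j!}F(dt)>0,\quad j\ge0 .
$$

Let $\alpha\in(0,1)$ and $\lambda\in[0,1]$. Let $c(x,x')$ be a real cost and $\phi(x)\in R^d$ a feature vector, both defined for non-negative integer arguments. The algorithm is
$$
\theta_{n+1}=\theta_n+\gamma_{n+1}d_{n+1}e_{n+1}, \tag{2}
$$
$$
d_{n+1}=c(X_n,X_{n+1})+\alpha\theta_n^T\phi(X_{n+1})-\theta_n^T\phi(X_n), \tag{3}
$$
$$
e_{n+1}=\sum_{i=0}^n(\alpha\lambda)^{n-i}\phi(X_i), \tag{4}
$$
where $\gamma_n>0$ and $\theta_0\in R^d$ is deterministic. Equivalently, $\theta_n=\theta_{n-1}+\gamma_n(A_n\theta_{n-1}+b_n)$, where
$$
A_n=e_n(\alpha\phi(X_n)-\phi(X_{n-1}))^T,\qquad b_n=e_nc(X_{n-1},X_n).
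$$

The Euclidean norm and the induced matrix norm are both denoted by $\|\cdot\|$, and $\sim$ means that the ratio of the two sides tends to one. The following conditions are used.

**A1.** $n\gamma_n\to\gamma\in(0,\infty)$ and $n^2(\gamma_n-\gamma_{n+1})\to\gamma$.

**A2.** $E\xi_1<1$, and $\int\exp(tu)F(du)<\infty$ for some $t>0$.

**A3.** There exist $N,r>0$ and $s\ge0$ such that $\|\phi(x)\|\le N(1+x)^s$ and $|c(x,x')|\le N(1+x+x')^r$ for all $x,x'$.

Under A2 and A3, the limits $A_*=\lim EA_n$ and $b_*=\lim Eb_n$ exist (Lemma 1). Let $\mu$ be the smallest real part of an eigenvalue of $-A_*$.

**A4.** $\gamma\mu>1/2$.

**A5.** (a) $s>1/2$, and $x^{-s}\phi(x)\to v\ne0$ as $x\to\infty$. (b) If $u,w\in R^d$ are non-zero and orthogonal, the function $x\mapsto(u^T\phi(x))(w^T\phi(x))$ is not constant.

Assumption A1 holds for $\gamma_n=\gamma/(n+n_0)$ with any offset $n_0\ge0$. Assumptions A2 and A3 are those of the queueing example in (Tadić, 2002). Assumption A4 is the usual gain condition for the rate $n^{-1/2}$, and it follows from the gain condition of that paper (see Section 3).

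Assumption A5(a) says that the growth allowed by A3 is attained. The role of A5(b) is to let an error created in the direction $v$ reach the slowest mode of the mean dynamics. It is void if $d=1$, and it holds for linearly independent polynomials.

Let $\theta_*=-A_*^{-1}b_*$, $\zeta_n=A_n\theta_*+b_n$ and $\Gamma=\lim n^{-1}\mathrm{Cov}(\zeta_1+\dots+\zeta_n)$. Let $\sigma^2$ be the largest eigenvalue of
$$
V=\gamma^2\int_0^\infty \exp(t)\exp(t\gamma A_*)\,\Gamma\exp(t\gamma A_*^T)\,dt .
$$
Finally, let
$$
\eta=\sup_{t\in R}\big(t-\log E\exp(t\xi_1)\big)\in(0,\infty),\qquad h(L)=\frac{\eta L}{(2s-1)\log L}.
$$
The constant $\eta$ is the exponential decay rate of the number of services in a busy period.

**Theorem 1.** *Let A1 – A5 hold. Then there is a set $\mathcal E$, contained in an affine hyperplane of $R^d$, such that the following holds for every $\theta_0\notin\mathcal E$.*

*(i) If $\sigma>0$, $z_n\to\infty$ and $\log z_n=O(\log n)$, then*
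$$
-\log P\big(n^{1/2}\|\theta_n-\theta_*\|>z_n\big)\sim\min\Big\{\frac{z_n^2}{2\sigma^2},\ h\big(\log z_n+(\gamma\mu-\tfrac12)\log n\big)\Big\}. \tag{5}
$$

*(ii) For all $\beta\in[0,1/2)$ and $\Delta>0$,*
$$
-\log P\Big(\sup_{k\ge n}k^\beta\|\theta_k-\theta_*\|>\Delta\Big)\sim-\log P\big(n^\beta\|\theta_n-\theta_*\|>\Delta\big)\sim\frac{\eta(\gamma\mu-\beta)}{2s-1}\,\frac{\log n}{\log\log n}. \tag{6}
$$

*(iii) As $R\to\infty$,*
$$
-\log P\Big(\sup_n\|\theta_n\|>R\Big)\sim\frac{\eta}{2s-1}\,\frac{\log R}{\log\log R}. \tag{7}
$$

*(iv) For every $p>0$, $\ \log E\|\theta_n-\theta_*\|^p=p(2s-1)\,n\log n+O(n)$.*

*If $c(x,x')$ depends only on $x$ and is not eventually constant, then $\mathcal E$ is empty.*

The proof is given in the Appendix. An exceptional set cannot be avoided in general, since $c=0$ and $\theta_0=0$ give $\theta_n=0$ for all $n$.

**Remark 1.** By (5), the tail is Gaussian on the logarithmic scale exactly up to
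$$
z_n^2\sim\frac{\sigma^2\eta(2\gamma\mu-1)}{2s-1}\,\frac{\log n}{\log\log n}.
$$
The envelope $z_n=O((\log\log n)^{1/2})$ lies well inside this zone, which explains why the almost sure rate shows no sign of (6). The choice $z_n=\log n$ shows that no Berry–Esseen bound for $n^{1/2}\|\theta_n-\theta_*\|$ can have a polynomial rate. By (6), the last time at which the error exceeds $\Delta$ has no finite moment of positive order.

**Remark 2.** The constant in (7) does not depend on $\alpha$, $\lambda$, $\gamma$, $d$ or the cost. None of the constants in (5) – (7) depends on the offset $n_0$. The slow decay is caused by the early observations. Indeed, suppose that the parameter is reset to $\theta_0$ once, at time $\lceil n^{1/2}\rceil$. Then Lemmas 1 and 2 give $P(\|\theta_n-\theta_*\|>\Delta)=O(n^{-p})$ for every $p$. Resetting is a classical way to obtain moment bounds (Gerencsér, 1992).

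Error probabilities of stochastic approximation have been studied in many papers. Weibull-type tails under bounded multiplicative noise are obtained in (Chen et al., 2025), and concentration for noise with a finite-state Markovian component in (Agrawal et al., 2026). Polynomial rates of normal approximation, for averaged iterates with bounded coefficients and uniformly ergodic chains, are given in (Samsonov et al., 2025). Unbounded coefficients are allowed by the moment bounds of (Durmus et al., 2021) and (Borkar et al., 2025). Both require a multiplicative drift condition, which the chain (1) does not satisfy.

The closest earlier result is the counterexample in (Borkar et al., 2025). It is a scalar linear recursion, driven by an M/M/1 queue, which converges almost surely while its second moment diverges when the load exceeds $1/2$. The idea that long excursions of a queue destroy moments comes from there, and part (iv) is a quantitative counterpart for the algorithm (2) – (4). Li and Wu (2026) exhibit a related effect for constant-step least squares with persistent regressors. In their example, Gaussian limits coexist with the absence of all stationary moments and with a subpolynomial lower bound on the stationary tail.

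Divergence of moments does not determine error probabilities, since it can be caused by exponentially rare events. Parts (i) – (iii) give matching upper and lower bounds for the probabilities themselves, at every load below one, in every dimension and for every $\lambda$. No earlier result of this kind is known to the author.

## 3. SPECIAL CASES

This section treats polynomial features (Theorem 2) and slowly growing features (Theorem 3). Let $\{\pi_x\}$ be the invariant distribution of the queue, and let $\Sigma=\sum_x\pi_x\phi(x)\phi(x)^T$. In the polynomial case, the assumptions are as follows.

**B1.** The components of $\phi$ are linearly independent polynomials, and their maximal degree is $s\ge1$.

**B2.** $c(x,x')$ depends only on $x$, is polynomially bounded and is not eventually constant.

**B3.** The smallest eigenvalue of $\Sigma$ exceeds $(1-\alpha\lambda)/(2\gamma(1-\alpha))$.

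Assumption B3 is the gain condition of (Tadić, 2002). Hence, A1, A2 and B1 – B3 imply the almost sure rate proved there.

**Theorem 2.** *Let A1, A2 and B1 – B3 hold. Then (i) – (iv) of Theorem 1 hold for every $\theta_0$. Moreover, fix $\Delta>0$, and let $n(\delta)$ be the least $n$ such that $P(\|\theta_k-\theta_*\|>\Delta)\le\delta$ for all $k\ge n$. Then*
$$
\log n(\delta)\sim\frac{2s-1}{\eta\gamma\mu}\,\log\frac1\delta\,\log\log\frac1\delta,\qquad\delta\to0 .
$$

The next theorem shows that the restriction $s>1/2$ cannot be relaxed.

**Theorem 3.** *Let A1 – A4 hold with $s\le1/2$. Let $\theta_0\in R^d$, $\beta\in[0,1/2)$ and $\Delta>0$. Then*
$$
P\Big(\sup_{k\ge n}k^\beta\|\theta_k-\theta_*\|>\Delta\Big)=O(n^{-p})
$$
*for some $p>0$. If $s<1/2$, this holds for every $p>0$.*

Both proofs are given in the Appendix.

## 4. EXAMPLES

Let $\rho=E\xi_1$ be the load. For the M/M/1 queue, $Ez^{\xi_1}=(1+\rho-\rho z)^{-1}$, so that
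$$
\eta=\log\frac{(1+\rho)^2}{4\rho}.
$$
If $\lambda=1$, then $A_*=-\Sigma$. For $\phi(x)=x$, this gives $\mu=\rho(1+\rho)/(1-\rho)^2$, and Theorem 2 yields the following result.

**Corollary 1.** *Consider the M/M/1 queue with $\rho=1/2$. Let $\phi(x)=c(x,x')=x$, $\lambda=1$ and $\gamma_n=1/n$. Then, for every $\alpha$, $\theta_0$ and $\Delta>0$,*
$$
P(|\theta_n-\theta_*|>\Delta)=n^{-(3\log(9/8)+o(1))/\log\log n}.
$$

The effect does not require random service times. For the M/D/1 queue, $\xi_1$ has a Poisson distribution and $\eta=\rho-1-\log\rho$.

**Corollary 2.** *Consider the M/D/1 queue with $\rho<1$. Let $\phi(x)=(1,x,x^2)^T$ and $c(x,x')=x^2$, and let A1 and B3 hold. Then, for every $\theta_0$,*
$$
P\Big(\sup_n\|\theta_n\|>R\Big)=R^{-(\rho-1-\log\rho+o(1))/(3\log\log R)},\qquad R\to\infty .
$$

## 5. CONCLUSION

The error probability of temporal-difference learning on an M/G/1 queue has been determined on the logarithmic scale. Under A1 – A5, and for initial parameters outside a hyperplane, it decays more slowly than every power of $n$. Its exponent is explicit in the busy-period decay rate, the gain, the stability margin and the growth of the features. Thus, an iterated-logarithm rate is compatible with a sample size which is superpolynomial in the inverse of the allowed failure probability. For features of order $O(x^{1/2})$, the decay is at least polynomial. The results are asymptotic, and they are not meant as numerical approximations for moderate $n$.

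## APPENDIX: PROOFS

Assumptions A1 – A4 are in force throughout, and A5 is added in Section A.3. The letter $C$ denotes positive constants which may change from line to line. They may depend on the model, on $\theta_0$ and on the auxiliary parameters $\varepsilon,\omega,p$. They do not depend on $\delta$, $\delta_0$, the time indices or the sample path. For $n\ge k$, let
$$
\Phi_{n,k}=(I+\gamma_nA_n)\cdots(I+\gamma_{k+1}A_{k+1}),
$$
and let $\Psi_{n,k}$ be the same product with each $A_i$ replaced by $A_*$.

Let $\tau$ be the first return time of the queue to $0$. By the Chernoff bound,
$$
P(\tau>n)\le P(\xi_1+\dots+\xi_n\ge n)\le\exp(-\eta n). \tag{8}
$$
Since the queue decreases by at most one in each step,
$$
X_k=0\quad\text{implies}\quad X_{k-i}\le i\ \ (0\le i\le k)\quad\text{and}\quad\|e_k\|\le C. \tag{9}
$$

### A.1 Behavior at late times

This part uses standard tools: approximation by finitely dependent variables, an averaging transformation (Solo and Kong, 1995) and a first-order error expansion (Aguech et al., 2000).

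Fix $\varepsilon\in(0,1/24]$ with $2\varepsilon<\gamma\mu-1/2$. Let $\mathcal R_m$ be the event that, for all $k>j\ge m$,
$$
X_k\le k,\qquad\Big\|\sum_{i=j+1}^k(A_i-A_*)\Big\|+\Big\|\sum_{i=j+1}^k\zeta_i\Big\|\le k^\varepsilon(k-j)^{1/2}.
$$

**Lemma 1.** *The limits $A_*$, $b_*$ and $\Gamma$ exist, and $P(\mathcal R_m^c)\le Cm^{-p}$ for every $p$. The same bound holds conditionally on any history up to time $m$ with $X_m=0$.*

*Proof.* Extend $\{\xi_n\}$ to all integers $n$, and let $\{\bar X_n\}$ be the stationary solution of the recursion in (1). By (8), (9) and the cycle formula for the invariant law, $\bar X_n$ has all moments. For the same reason, it avoids $0$ for $j$ consecutive steps with probability at most $C\exp(-\eta j)$.

Let $Y_n$ be an entry of $A_n$ or $b_n$. Let $Y_n^\ell$ be its value when the queue is restarted empty at time $n-\ell$ and the sum in (4) starts at that time. Let $Y_n^\infty$ be its stationary value, and let $Y_n^0=0$. Then $Y_n=Y_n^n$.

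The restarted queue is dominated by $\bar X$ and agrees with it from the first subsequent zero of $\bar X$. If this zero occurs before time $n-\ell/2$, then $Y_n^\ell$ and $Y_n^\infty$ differ only through terms of (4) with weights at most $\alpha^{\ell/2-1}$. The opposite event has exponentially small probability. Hölder's inequality therefore gives, for every $p\ge2$,
$$
\|Y_n^\ell-Y_n^\infty\|_{L^p}\le C\exp(-\ell/C). \tag{10}
$$
Hence, the means converge and the stationary covariances decay exponentially. This proves the existence of $A_*$, $b_*$ and $\Gamma$.

The variables $Y_n^{\ell+1}-Y_n^\ell$ are i.i.d. along each residue class of $n$ modulo $\ell+1$. Apply the Marcinkiewicz–Zygmund inequality in each class and sum over $\ell$, using (10). This yields
$$
\Big\|\sum_{i=j+1}^k(Y_i-EY_0^\infty)\Big\|_{L^p}\le C(k-j)^{1/2}.
$$
The stationary mean of $\zeta_i$ is zero. Markov's inequality and a union bound give $P(\mathcal R_m^c)\le C\sum_{k>m}k^{1-\varepsilon p}$, where $p$ is arbitrary.

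Given a history with $X_m=0$, the future is a shifted copy of the original process, except for an extra term $(\alpha\lambda)^{k-m}e_m$ in $e_k$. By (9), the contributions of these terms have summable $L^p$ norms, uniformly in the history. The same bounds follow. ∎

**Lemma 2.** *Let $m$ be sufficiently large, and let $Z_n=\sum_{k=m+1}^n\gamma_k\Psi_{n,k}\zeta_k$. On $\mathcal R_m$, for all $n\ge k\ge m$,*
$$
C^{-1}(k/n)^{\gamma\mu+\varepsilon}\le\|\Phi_{n,k}\|\le C(k/n)^{\gamma\mu-\varepsilon}, \tag{11}
$$
$$
\|Z_n\|\le Cn^{-1/2+\varepsilon},\qquad\|\theta_n-\theta_*-\Phi_{n,m}(\theta_m-\theta_*)-Z_n\|\le Cn^{-1/2-\varepsilon}. \tag{12}
$$
*The deterministic matrices $\Psi_{n,k}$ also satisfy (11).*

*Proof.* Let $S_k=\sum_{i=m+1}^k(A_i-A_*)$ and $Q_k=I+\gamma_kS_k=I+O(k^{-1/2+\varepsilon})$. Since $\|A_k\|\le Ck^\varepsilon$,
$$
\begin{aligned}
(I+\gamma_kA_k)Q_{k-1}-Q_k(I+\gamma_kA_*)&=(\gamma_{k-1}-\gamma_k)S_{k-1}+\gamma_k\gamma_{k-1}A_kS_{k-1}-\gamma_k^2S_kA_*\\
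&=O(k^{-3/2+2\varepsilon}).
\end{aligned}
$$
Fix a small $\omega\le\varepsilon/2$. Choose a complex basis in which $\gamma A_*$ is within $\omega/2$ of the diagonal matrix $D$ of its eigenvalues. In this basis, for large $m$,
$$
Q_k^{-1}(I+\gamma_kA_k)Q_{k-1}=I+k^{-1}(D+E_k),\qquad\|E_k\|\le\omega .
$$
The norm of this matrix is at most $1-(\gamma\mu-2\omega)/k$, which gives the upper bound in (11).

For the lower bound, split a vector as $(u',u'')$, where $u'$ contains the coordinates with $\mathrm{Re}\,D_{ii}=-\gamma\mu$. If $\omega$ is small, the other coordinates have $\mathrm{Re}\,D_{ii}\le-\gamma\mu-5\omega$. Suppose that $\|u''\|\le\|u'\|$. Then the first part of the image has norm at least $(1-(\gamma\mu+2\omega)/k)\|u'\|$, and the second part has norm at most this number. So the condition $\|u''\|\le\|u'\|$ is preserved, and iteration gives the lower bound. The same argument with $Q_k=I$ applies to $\Psi_{n,k}$.

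By A1 and (11),
$$
\|\gamma_k\Psi_{n,k}-\gamma_{k+1}\Psi_{n,k+1}\|\le Ck^{-2}(k/n)^{\gamma\mu-\varepsilon}.
$$
The same holds for $\Phi$ with an extra factor $k^\varepsilon$. Summation by parts gives the bound on $Z_n$, and hence $\|Z_n-Z_{n-1}\|\le Cn^{-1+\varepsilon}$.

Since $\theta_n-\theta_*=(I+\gamma_nA_n)(\theta_{n-1}-\theta_*)+\gamma_n\zeta_n$, the remainder in (12) equals
$$
\sum_{k=m+1}^n\gamma_k\Phi_{n,k}(A_k-A_*)Z_{k-1}.
$$
To bound the partial sums of $(A_i-A_*)Z_{i-1}$, split $(m,k]$ into blocks of length $B=\lceil k^{1/3}\rceil$, the last one possibly shorter. In each block, compare $Z_{i-1}$ with its value at the left end. As $Z_m=0$,
$$
\Big\|\sum_{i=m+1}^k(A_i-A_*)Z_{i-1}\Big\|\le Ck^{2\varepsilon}B^{1/2}\sum_{1\le j\le k/B}(jB)^{-1/2}+Ck^{\varepsilon}B\sum_{i\le k}i^{-1+\varepsilon}\le Ck^{1/3+2\varepsilon}.
$$
Since $1/3+3\varepsilon\le1/2-\varepsilon$, another summation by parts bounds the remainder by
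$$
Cn^{-2/3+2\varepsilon}+C\sum_{k\le n}(k/n)^{\gamma\mu-\varepsilon}k^{-3/2-\varepsilon}\le Cn^{-1/2-\varepsilon}.\qquad∎
$$

**Lemma 3.** *Let $\sigma>0$ and $m=\lceil n^\delta\rceil$, where $\delta\in(0,1)$. If $z_n\to\infty$ and $z_n^2=o(\log n)$, then*
$$
-\log P(n^{1/2}\|Z_n\|>z_n)\sim z_n^2/(2\sigma^2).
$$

*Proof.* The following result is used (Chen and Shao, 2004, Theorem 2.6). If $\{W_k\}$ is a finite, centered, $\ell$-dependent sequence whose sum has variance one, then the distribution function of the sum is uniformly within $75(10\ell+1)^2\sum_kE|W_k|^3$ of the standard normal one.

By (11), the weights $n^{1/2}\gamma_k\Psi_{n,k}$ have norm at most $Ck^{-1/2}(k/n)^\varepsilon$. So the cubes of their norms sum to $O(n^{-\varepsilon})$, and the squares of their norms over $k\le t_0n$ sum to at most $Ct_0^{2\varepsilon}$. Moreover, with $t=k/n$,
$$
n\gamma_k\Psi_{n,k}-\gamma t^{-1}\exp(-\gamma A_*\log t)\to0
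$$
uniformly on $t_0\le t\le1$, for each $t_0>0$. Since the covariances of $\{\zeta_k\}$ decay exponentially, $\mathrm{Cov}(n^{1/2}Z_n)\to V$.

Replace each $\zeta_k$ by its centered restarted version from (10), with $\ell=\lceil\log^2n\rceil$. This changes $n^{1/2}Z_n$ by $O(n^{-p})$ in $L^2$, for every $p$. Let $u$ be a unit vector, and let $\omega\ge0$ satisfy $u^TVu+\omega^2>0$. Let $G$ be an independent standard normal variable, written as a sum of $n-m$ i.i.d. terms. By the quoted result, the distribution function of $n^{1/2}u^TZ_n+\omega G$ is within $O(n^{-\varepsilon/2})$ of a centered normal one whose variance tends to $u^TVu+\omega^2$. This error is negligible, because $z_n^2=o(\log n)$.

For the lower bound on the probability, take $\omega=0$ and let $u$ be a leading eigenvector of $V$. For the upper bound, take $\omega>0$ and a finite set of unit vectors $u$ such that $\max_uu^Tw\ge(1-\omega)\|w\|$ for all $w$. Use the inequality $P(W>z)\le2P(W+\omega G>z)$ for each $W=n^{1/2}u^TZ_n$, and let $\omega\to0$. ∎

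### A.2 Upper bound on the early growth

Let $M_m=\max_{k\le m}\|\theta_k-\theta_*\|$.

**Lemma 4.** *Let $s>1/2$ and $\omega\in(0,1)$. There is $\delta_0>0$ such that, for all large $L$ and all $m\le\exp(\delta_0L)$,*
$$
P(M_m>\exp L)\le\exp(-(1-\omega)h(L)).
$$
*If $s=1/2$, the same holds with right-hand side $\exp(-pL)$ for some $p>0$. If $s<1/2$, it holds with right-hand side $\exp(-pL)$ for every $p>0$, where $\delta_0$ depends on $p$.*

*Proof.* It suffices to take $m=\lfloor\exp(\delta_0L)\rfloor$. Let $G_m=\sum_{k\le m}\log(1+\gamma_k\|A_k\|)$. Then
$$
M_m\le\exp(G_m)\Big(\|\theta_0-\theta_*\|+\sum_{k\le m}\gamma_k\|\zeta_k\|\Big).
$$
Every $L^p$ norm of the second factor is $O(L)$. So this factor exceeds $\exp(\delta_0L)$ with probability $O(\exp(-pL))$ for every $p$. It remains to bound $P(G_m>(1-\delta_0)L)$.

Let $0=t_0<t_1<\dots$ be the zeros of the queue. The lengths $\tau_i=t_i-t_{i-1}$ are i.i.d. copies of $\tau$. By (9), $1+X_j\le\tau_i$ for $t_{i-1}\le j<t_i$. Hence
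$$
\|A_k\|\le C\sum_{j\le k}\alpha^{k-j}(1+X_j)^{2s}\le C\sum_{i:\,t_{i-1}\le k}\tau_i^{2s}\alpha^{(k-t_i)^+}.
$$
Since $t_{i-1}\ge i-1$ and $\log(1+\cdot)$ is subadditive,
$$
G_m\le\sum_{i=1}^{m+1}g_i(\tau_i),\qquad g_i(\tau)=\sum_{l\ge0}\log\Big(1+\frac{C\tau^{2s}\alpha^{(l-\tau)^+}}{i+l}\Big).
$$
Clearly, $g_i(\tau)\le C\tau^{2s+1}/i$ and $g_i\le g_1$. In $g_1(\tau)$, the terms with $l\ge\tau$ sum to $O(1+\log^2\tau)$. For $s\ge1/2$, the remaining terms sum to at most $2s\tau\log\tau-\log\tau!+C\tau$. For $s<1/2$, they sum to at most $C\tau^{2s}(1+\log\tau)$. Thus
$$
g_1(\tau)\le(2s-1)\tau\log\tau+C\tau\quad(s\ge1/2),\qquad g_1(\tau)=o(\tau)\quad(s<1/2). \tag{13}
$$

Let $s>1/2$ and $t=(1-\omega/2)h(L)/L$. If $L$ is large and $\tau\le L$, then (13) gives $tg_i(\tau)\le(1-\omega/4)\eta\tau$. By (8) and the inequality $\exp(x)\le1+x\exp(x)$,
$$
E\big[\exp(tg_i(\tau));\,\tau\le L\big]\le1+\frac{Ct}{i}E\big[\tau^{2s+1}\exp((1-\omega/4)\eta\tau)\big]\le1+\frac{Ct}i .
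$$
Independence and Markov's inequality now yield, for large $L$,
$$
P(G_m>(1-\delta_0)L)\le(m+1)P(\tau>L)+\exp\big(-tL(1-\delta_0-C\delta_0)\big).
$$
The first term is exponentially small in $L$ if $\delta_0<\eta$. The claim follows by choosing $\delta_0$ small.

If $s\le1/2$, use a constant $t$ for which $tg_1(\tau)\le C+\eta\tau/2$, and omit the truncation. By (13), some $t>0$ is admissible when $s=1/2$, and every $t>0$ is admissible when $s<1/2$. Choose $\delta_0$ after $t$. ∎

### A.3 Lower bound on the early growth

Assume A5. A *path* is a sequence starting at $0$ whose transitions are allowed by (1). Every finite path has positive probability. Let
$$
\mathcal K=\{\theta:\ |v^T\theta|\ge\|v\|\|\theta\|/2\}.
$$
Time $k$ is called *excited* if $\theta_k\in\mathcal K$ and $\|\theta_k\|\ge X_k^r$.

For every $\omega>0$, A5(a) gives $\|\phi(x)-x^sv\|\le\omega x^s+C$. Therefore $\|e_k-f_kv\|\le\omega f_k+C$, where $f_k=\sum_{i<k}(\alpha\lambda)^{k-1-i}X_i^s\ge X_{k-1}^s$. So there is an integer $\bar x\ge1$ such that, whenever $X_{k-1}\ge\bar x$,
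$$
|v^Te_k|\ge0.9\|v\|\|e_k\|,\qquad\|e_k\|\ge X_{k-1}^s/C. \tag{14}
$$
The increment $\theta_k-\theta_{k-1}$ is parallel to $e_k$. Hence, for $X_{k-1}\ge\bar x$,
$$
\|\theta_k-\theta_{k-1}\|\ge10\|\theta_{k-1}\|\quad\text{implies}\quad\theta_k\in\mathcal K\ \text{ and }\ \|\theta_k\|\ge0.9\|\theta_k-\theta_{k-1}\|. \tag{15}
$$

**Lemma 5.** *There is a constant $C_0\ge1$ with the following property. If time $k-1$ is excited, $X_{k-1}^{2s}\ge C_0k$ and $|X_k-X_{k-1}|\le X_{k-1}^{1/2}$, then time $k$ is excited and*
$$
\|\theta_k\|\ge\frac{X_{k-1}^{2s}}{C_0k}\|\theta_{k-1}\|.
$$

*Proof.* Let $x=X_{k-1}$, which is large if $C_0$ is large. Then $\alpha\phi(X_k)-\phi(x)=-(1-\alpha)x^s(v+o(1))$, while $|c(x,X_k)|\le Cx^r\le C\|\theta_{k-1}\|$. Since $\theta_{k-1}\in\mathcal K$, it follows that $|d_k|\ge x^s\|\theta_{k-1}\|/C$. By (14),
$$
\|\theta_k-\theta_{k-1}\|\ge x^{2s}\|\theta_{k-1}\|/(Ck).
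$$
For large $C_0$, this is at least $10\cdot2^r\|\theta_{k-1}\|$. Now apply (15) and $X_k\le2x$. ∎

Define $\mathcal E$ as the set of those $\theta_0$ for which no path has an excited time $k$ with $X_k>k$ and $X_k^{2s-1}\ge C_0$. If $\theta_0\notin\mathcal E$, take such a path and continue it by unit upward steps. The result is called the *climbing path*. By Lemma 5, all later times on it are excited, and
$$
\log\|\theta_n\|\ge(2s-1)n\log n-Cn\quad\text{for large }n. \tag{16}
$$

**Lemma 6.** *The set $\mathcal E$ is contained in an affine hyperplane. It is empty if $c(x,x')=c(x)$ and $c$ is not eventually constant.*

*Proof.* First let $c(x,x')=c(x)$. It is shown that $\theta_0\notin\mathcal E$ if some path of length $k\ge0$ satisfies
$$
v^T\theta_k\ne0,\qquad v^Te_{k+1}\ne0. \tag{17}
$$
Let this path jump next to a large state $x$. Then
$$
\theta_{k+1}=x^s\big(\alpha\gamma_{k+1}(v^T\theta_k)e_{k+1}+o(1)\big).
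$$
So $\|\theta_{k+1}\|\ge1$, and $|v^T\theta_{k+1}|/\|\theta_{k+1}\|$ is bounded away from zero as $x\to\infty$.

Now consider a state $y\ge x$ and a parameter $\theta$ for which this ratio is bounded away from zero. The transitions to $y$ and to $2y$ give values of (3) which differ by $\alpha\theta^T(\phi(2y)-\phi(y))$. Hence, one of these values is at least a constant times $y^s\|\theta\|$ in modulus. By (14) and (15), the corresponding transition puts the parameter into $\mathcal K$ and multiplies its norm by at least a constant times $x^{2s}$.

Repeat this $j$ times, where $j>r/(2s)$ is fixed. The state is then in $[x,2^jx]$, and the norm of the parameter is at least a constant times $x^{2sj}$. None of the constants depends on $x$. Taking $x$ large shows that $\theta_0\notin\mathcal E$.

Suppose that no path satisfies (17). By (14), $v^T\theta_k=0$ whenever $X_k\ge\bar x$. Hence $d_{k+1}=0$ whenever $X_k,X_{k+1}\ge\bar x$. Consider the paths $(0,\bar x,y,y)$ with $y\ge\bar x$. The relation $d_2=0$ shows that $\theta_2=\theta_1$ and that $\theta_1^T\phi(y)$ does not depend on $y$. The relation $d_3=0$ gives $c(y)=(1-\alpha)\theta_1^T\phi(y)$. So $c$ is eventually constant. This proves the second assertion.

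For the first assertion, consider the zero cost and the initial parameter $v$. If $v^T\phi(0)\ne0$, then (17) holds with $k=0$. Otherwise, it holds with $k=1$ and $X_1=\bar x$. So there is a climbing path for this problem, and by (16), $\|\Phi_{k,0}v\|$ grows superexponentially along it.

Run the algorithm along the same path with the true cost and with $\theta_0\in\mathcal E$. No large time $k$ is excited, so (15) gives $\|\theta_k\|\le\max\{11\|\theta_{k-1}\|,X_k^r\}$ for large $k$. Thus $\|\theta_k\|=O(11^k)$. Consequently, $\Phi_{k,0}(\theta_0-\theta_0')=O(11^k)$ for all $\theta_0,\theta_0'\in\mathcal E$. The linear span of these differences therefore does not contain $v$. ∎

**Lemma 7.** *Let $\theta_0\notin\mathcal E$ and $\omega\in(0,1)$. For every large integer $T$, there is a family of finite paths which define disjoint events of total probability at least $\exp(-(1+\omega)\eta T)$. Each of them ends at a time $k\in[T,2T]$ with*
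$$
X_k=0,\qquad\log\|\theta_k\|\ge(1-\omega)(2s-1)T\log T.
$$

*Proof.* The truncation and change of measure are those from the proof of Cramér's theorem (Dembo and Zeitouni, 1998). For $J\ge2$, let $t_J$ minimize
$$
\psi_J(t)=\sum_{j\le J}a_j\exp(t(j-1)).
$$
The numbers $t_J$ are bounded, because $a_0\exp(-t_J)+a_2\exp(t_J)\le\psi_J(0)\le1$. If $t$ is one of their limit points, monotonicity in $J$ gives $\lim_J\psi_J(t_J)\ge E\exp(t(\xi_1-1))\ge\exp(-\eta)$. Fix $J$ with $\psi_J(t_J)\ge\exp(-(1+\omega/2)\eta)$. Then fix a small $\delta\le1/10$, and let $H=\lceil\delta T\rceil$. The paths have three stages.

*Stage 1.* Follow the climbing path up to level $2H$. This takes fewer than $2H$ steps and ends at an excited time.

*Stage 2.* Make any $T$ steps which have $\xi_i\le J$ and remain in $[H,3H]$. Under the law $a_j\exp(t_J(j-1))/\psi_J(t_J)$, $j\le J$, the increments are bounded and centered. By Kolmogorov's inequality, they keep the queue in $[H,3H]$ with probability tending to one. Under the original law, this stage therefore has probability at least
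$$
\tfrac12\psi_J(t_J)^T\exp(-|t_J|H).
$$
By Lemma 5, it ends at an excited time with $\|\theta\|\ge(\delta^{2s}T^{2s-1}/(2C_0))^T$.

*Stage 3.* Stay at the level $y$ reached in Stage 2 for $j$ steps, where $H\le j\le4H$. Then descend to $0$ in $y$ steps. The total length is at most $T+9H\le2T$. By Lemma 5, the stay does not decrease $\|\theta\|$. Its length $j$ is chosen as follows, so that no step of the descent is close to singular.

At the $i$-th step of the descent, the vector (4) is within $O(T^s\alpha^H)$ of the value it would have after an infinite stay at $y$. If this step occurs at time $k$, then, since $A_k$ has rank at most one,
$$
\det(I+\gamma_kA_k)=1+\gamma_kB_i+O(T^{2s}\alpha^H),
$$
where $B_i$ does not depend on $j$. By A1, $\gamma_k/\gamma_{k+1}\ge1+1/(4T)$ for $T\le k\le2T$. So, for each $i$, at most one value of $j$ gives $|1+\gamma_kB_i|<T^{-2}$. There are at most $3H$ values of $i$ and there are $3H+1$ values of $j$. Choose $j$ for which this inequality holds for no $i$.

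Throughout the descent,
$$
\|(I+\gamma_kA_k)^{-1}\|=\Big\|I-\frac{\gamma_kA_k}{\det(I+\gamma_kA_k)}\Big\|\le CT^{2s+1},\qquad\|b_k\|\le CT^{s+r}.
$$
Therefore $\|\theta_k\|\ge T^{-2s-2}\|\theta_{k-1}\|$ as long as $\|\theta_{k-1}\|\ge\exp T$. Let $3(2s+2)\delta<\omega(2s-1)/2$. By induction, the norm then stays above $\exp T$, and its final value satisfies the stated bound.

Stages 1 and 3 contribute a factor of at least $C^{-1}(a_0a_1a_2)^{4H}$ to the probability. Different choices in Stage 2 give disjoint events. For small $\delta$, the total probability is thus at least $\exp(-(1+\omega)\eta T)$. ∎

The large parameter produced in Lemma 7 might lie in a direction which is forgotten quickly. The next lemma shows that a short detour of the queue prevents this.

**Lemma 8.** *Let $T$ be large and $n\ge3T$. Condition on any path which ends at a time $k\in[T,2T]$ with $X_k=0$ and $\|\theta_k\|\ge T^2$. Then, with conditional probability at least $\exp(-C\log^2T)$,*
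$$
\|\theta_n-\theta_*\|\ge\frac{\|\theta_k\|}{CT}\,n^{-\gamma\mu-\varepsilon}-Cn^{-1/2+\varepsilon}. \tag{18}
$$

*Proof.* Let $D_y=\phi(y)\phi(y)^T-\phi(0)\phi(0)^T$. By A5(b) and compactness, there are $y_0$ and $c_1>0$ such that, for all unit vectors $u,w$,
$$
\max\Big\{|w^Tu|,\ \max_{y\le y_0}|w^TD_yu|\Big\}\ge c_1. \tag{19}
$$

Let $\ell=\lceil\log^2T\rceil$ and $m=k+3\ell$. For $0\le y\le y_0$, consider the continuation which jumps to $y$, spends $\ell$ steps there, descends to $0$ and stays at $0$ until time $m$. Its probability is at least $\exp(-C\ell)$. Quantities along this continuation carry the superscript $y$.

During a stay at $y$, the matrices $A_i$ approach $-\kappa\phi(y)\phi(y)^T$ geometrically, where $\kappa=(1-\alpha)/(1-\alpha\lambda)$. By (9), $A_i^y$ and $b_i^y$ are bounded for $k<i\le m$. Hence
$$
\sum_{i=k+1}^m(A_i^y-A_i^0)=-\kappa\ell D_y+O(1).
$$
Also, $\gamma_i=\gamma_k+O(\ell T^{-2})$ in this range. Expanding the recursion to first order gives
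$$
\theta_m^y=\theta_k+O(\ell\|\theta_k\|/T),\qquad\theta_m^y-\theta_m^0=-\kappa\ell\gamma_kD_y\theta_k+O(\|\theta_k\|/T).
$$
Apply (19) with $u=\theta_k/\|\theta_k\|$. Since $\ell\to\infty$, it follows that for large $T$,
$$
\max_{y\le y_0}|w^T\theta_m^y|\ge2\|\theta_k\|/T\quad\text{for every unit vector }w. \tag{20}
$$

After time $m$, drive all the continuations by the same variables $\xi_i$. By Lemma 1, with probability at least $1/2$, the event $\mathcal R_m$ holds for all of them. Assume that it does. The queue lengths coincide after time $m$, and the vectors $e_m^y$ differ by $O(\alpha^\ell)$. Therefore
$$
\|A_i^y-A_i^0\|\le C\alpha^{\ell+i-m}i^s,\qquad i>m.
$$
Since $\gamma_i\|A_i^0\|\le Cm^{\varepsilon-1}$, both $\Phi^0_{i,m}$ and its inverse have norm at most $\alpha^{-(i-m)/4}$ for large $T$. Write $\Phi^y_{i,m}=\Phi^0_{i,m}U_i^y$. Then
$$
U_i^y-U_{i-1}^y=\gamma_i(\Phi^0_{i,m})^{-1}(A_i^y-A_i^0)\Phi^0_{i-1,m}U_{i-1}^y,
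$$
and so $\|U_n^y-I\|\le C\alpha^\ell m^s\le T^{-2}$.

Let $w$ be a leading right singular vector of $\Phi^0_{n,m}$, and choose $y$ by (20). Then
$$
\|\Phi^y_{n,m}(\theta_m^y-\theta_*)\|\ge\|\Phi^0_{n,m}\|\,|w^TU_n^y(\theta_m^y-\theta_*)|\ge\|\Phi^0_{n,m}\|\,\|\theta_k\|/T.
$$
By (11) and (12), this continuation satisfies (18).

Thus, with probability at least $1/2$ over $\{\xi_i\}_{i>m}$, at least one continuation satisfies (18). Some fixed $y$ therefore does so with probability at least $1/(2y_0+2)$. Multiplication by the probability of this continuation completes the proof. ∎

### A.4 Proofs of the theorems

*Proof of Theorem 1.* The assertions on $\mathcal E$ are Lemma 6. Let $z_n\to\infty$ with $\log z_n=O(\log n)$, and put
$$
L_n=\log z_n+(\gamma\mu-\tfrac12)\log n,\qquad h_n=h(L_n),\qquad P_n=P(n^{1/2}\|\theta_n-\theta_*\|>z_n).
$$
Note that $L_n$ is of order $\log n$ and that $h_n=o(\log n)$. Fix $\omega\in(0,1/3)$, and take $\varepsilon$ so small that $3\varepsilon\le\omega(\gamma\mu-1/2)$.

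*Step 1: a lower bound.* Let $T=\lceil(1+3\omega)h_n/\eta\rceil$. For large $n$, the paths of Lemma 7 end with
$$
\|\theta_k\|\ge\exp((1+\omega)L_n)\ge z_nn^{\gamma\mu-1/2+3\varepsilon}.
$$
Since $T=O(\log n)$, inequality (18) then implies $n^{1/2}\|\theta_n-\theta_*\|>z_n$. Hence $P_n\ge\exp(-(1+\omega)\eta T-C\log^2T)$. As $\omega$ is arbitrary,
$$
-\log P_n\le(1+o(1))h_n. \tag{21}
$$

*Step 2: reduction to the linear term.* Let $m=\lceil n^\delta\rceil$. Take $\delta>0$ so small that $\delta\gamma\mu\le\varepsilon$ and that Lemma 4 applies with $L=(1-\omega)L_n$. Let
$$
\mathcal G_n=\mathcal R_m\cap\{M_m\le\exp((1-\omega)L_n)\}.
$$
By Lemmas 1 and 4, for large $n$,
$$
P(\mathcal G_n^c)\le\exp(-(1-2\omega)h_n). \tag{22}
$$
On $\mathcal G_n$, Lemma 2 gives
$$
\sup_{k\ge n}k^{1/2}\|\theta_k-\theta_*-Z_k\|\le Cz_nn^{\delta\gamma\mu+\varepsilon-\omega(\gamma\mu-1/2)}+Cn^{-\varepsilon}\le Cz_nn^{-\varepsilon}. \tag{23}
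$$

*Step 3: part (i).* Let $q_n=z_n^2/(2\sigma^2)$. By (23), for large $n$,
$$
P(n^{1/2}\|Z_n\|>(1+\omega)z_n)-P(\mathcal G_n^c)\le P_n\le P(n^{1/2}\|Z_n\|>(1-\omega)z_n)+P(\mathcal G_n^c).
$$
On the right, apply (22), and apply Lemma 3 with the threshold $(1-\omega)\min\{z_n,(2\sigma^2h_n)^{1/2}\}$. Since $\omega$ is arbitrary, this gives $-\log P_n\ge(1-o(1))\min\{q_n,h_n\}$.

For the reverse inequality, pass to a subsequence along which $q_n/h_n$ has a limit in $[0,\infty]$. If the limit is at least one, use (21). If it is less than one, use the left inequality and Lemma 3. In that case, (22) is negligible for small $\omega$, so that $-\log P_n\le((1+\omega)^2+o(1))q_n$. This proves (5).

*Step 4: part (ii).* Take $z_n=\Delta n^{1/2-\beta}$, and require also $\varepsilon<1/2-\beta$. Then $h_n$ is asymptotic to the right-hand side of (6). By (12) and (23), on $\mathcal G_n$,
$$
\sup_{k\ge n}k^\beta\|\theta_k-\theta_*\|\le C\Delta n^{-\varepsilon}+Cn^{\beta-1/2+\varepsilon}<\Delta
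$$
for large $n$. So both probabilities in (6) lie between $P_n$ and $P(\mathcal G_n^c)$. Now use (21) and (22).

*Step 5: part (iii).* Let $L=\log R$. Lemma 7 with $T=\lceil(1+3\omega)h(L)/\eta\rceil$ gives the lower bound on the probability. On $\mathcal R_m$, Lemma 2 gives $\sup_n\|\theta_n\|\le C(1+M_m)$. The upper bound follows from Lemma 1 and from Lemma 4 at the level $(1-\omega)L$, with $m=\lfloor\exp(\delta_0(1-\omega)L)\rfloor$.

*Step 6: part (iv).* The first $n$ steps of the climbing path have probability at least $a_2^n/C$, so (16) gives the lower bound. For the upper bound, let $\Lambda=n+\xi_1+\dots+\xi_n$. For $k\le n$, one has $1+X_k\le\Lambda$ and $k\le\Lambda^{2s}$. Hence $1+\gamma_k\|A_k\|\le C\Lambda^{2s}/k$, and
$$
\|\theta_n-\theta_*\|\le C^n\Lambda^{2sn+s+r}/n!.
$$
By A2, $E\exp(t\Lambda)\le C^n$ for some $t>0$. So $E\Lambda^a\le(a/t)^aC^n$ for every $a>0$. Take $a=p(2sn+s+r)$ and apply Stirling's formula. ∎

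*Proof of Theorem 2.* Assumptions A3 and A5(a) are clear. Suppose that $u,w\ne0$ and that $(u^T\phi)(w^T\phi)$ is constant. Both factors are non-zero polynomials, so both have degree zero. By linear independence, $u$ and $w$ are parallel. This proves A5(b).

By (4) and (10),
$$
-A_*=\Sigma-\alpha(1-\lambda)\sum_{i\ge0}(\alpha\lambda)^iE\big[\phi(\bar X_0)\phi(\bar X_{i+1})^T\big].
$$
As in (Tsitsiklis and Van Roy, 1997), the Cauchy–Schwarz inequality gives
$$
-u^TA_*u\ge\frac{1-\alpha}{1-\alpha\lambda}\,u^T\Sigma u .
$$
Hence B3 implies A4. By B2, the set $\mathcal E$ is empty. The formula for $n(\delta)$ follows by inverting (6) with $\beta=0$. ∎

*Proof of Theorem 3.* Repeat Steps 2 and 4 above, using the cases $s\le1/2$ of Lemma 4. Neither (23) nor the bound on the supremum in Step 4 uses A5. Since $L_n\ge(\gamma\mu-1/2)\log n$ for large $n$, (22) is replaced by $P(\mathcal G_n^c)=O(n^{-p})$. This holds for some $p>0$ if $s=1/2$. If $s<1/2$, it holds for any prescribed $p$, once $\delta$ is small enough. ∎
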